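\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\MM}{\boldsymbol M}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Bang}{B$\grave{\text{\u{a}}}$ng}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
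\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\title{Uncoupled step sizes for structured problems involving $L$-infimal convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that a primal and a dual forward-backward iteration can be linked through a linear operator $L$ without reducing the step-size range of either. Our method applies a shadow Douglas--Rachford correction on both sides and exchanges midpoints. It evaluates each operator once per iteration and, with a suitable averaging parameter, converges whenever $\tau<2\beta$, $\sigma<2\mu$ and $\tau\sigma\|L\|^2<4$, where $\beta$ and $\mu$ are the cocoercivity constants. The constant $4$ is optimal among unrelaxed stationary methods of this cost. A monotone $\beta_0$-Lipschitzian operator can be added under the sole extra condition $\tau\beta_0<1$. This takes two evaluations of that operator, and we prove that one does not suffice. The results are applied to minimization problems with $L$-infimal convolutions.
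\end{abstract}

\section{Introduction}

Primal-dual splitting for monotone inclusions with parallel sums was developed in \cite{CP,Vu}, with the minimization of sums of composite infimal convolutions as a main application; see also \cite{Condat,LoP,Yan}. Recently, \Bang{} and Nh\^am \cite{BN} extended this model to the $L$-infimal convolution
\[
g\,\square_L\,\ell\colon w\mapsto\inf_u\big(g(u)+\ell(w-Lu)\big).
\]
Writing $W\triangleright\ell\colon w\mapsto\inf\{\ell(y)\mid Wy=w\}$ for the infimal postcomposition, their problem reads as follows.

\begin{problem}\label{p:min}
Let $z\in\HH$, let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a $\beta^{-1}$-Lipschitzian gradient. For $i\in\{1,\dots,m\}$, let $r_i\in\GG_i$, let $g_i\in\Gamma_0(\mathcal Y_i)$, and let $\ell_i\in\Gamma_0(\mathcal X_i)$ be $\mu_i$-strongly convex. Let $L_i$, $O_i$, $W_i$ be bounded linear operators into $\GG_i$ from $\HH$, $\mathcal Y_i$, $\mathcal X_i$, respectively. The task is to
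\begin{equation}\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\; f(x)+\sum_{i=1}^m\big(g_i\,\square_{O_i}(W_i\triangleright\ell_i)\big)(L_ix-r_i)+h(x)-\scal{z}{x}.
\end{equation}
\end{problem}

They solve it through the following inclusion, where $B\,\square\,D=(B^{-1}+D^{-1})^{-1}$.

\begin{problem}\label{p:inc}
Let $z\in\HH$. On $\HH$, let $A$ be maximally monotone, let $C$ be $\beta$-cocoercive, and let $Q$ be monotone and $\beta_0$-Lipschitzian. For $i\in\{1,\dots,m\}$, let $r_i\in\GG_i$, let $B_i$ be maximally monotone on $\GG_i$, let $D_i^{-1}\colon\GG_i\to\GG_i$ be $\mu_i$-cocoercive, and let $L_i\colon\HH\to\GG_i$ be bounded and linear. The primal inclusion, which is assumed to be solvable, is
\begin{equation}\label{e:pri}
z\in Ax+\sum_{i=1}^mL_i^*(B_i\,\square\,D_i)(L_ix-r_i)+Cx+Qx.
\end{equation}
We seek a point in the set $Z$ of primal-dual solutions, that is, of those $(x,v_1,\dots,v_m)$ for which
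\begin{equation}\label{e:KT}
z-\sum_{i=1}^mL_i^*v_i\in(A+C+Q)x\quad\text{and}\quad(\forall i)\;\; L_ix-r_i\in(B_i^{-1}+D_i^{-1})v_i.
\end{equation}
\end{problem}

If $Q$ and the $L_i$ vanish, \eqref{e:KT} consists of $m+1$ independent inclusions. The forward-backward method solves them with any step sizes $\tau<2\beta$ and $\sigma_i<2\mu_i$. In general, the strength of the coupling is measured by
\begin{equation}\label{e:kappa}
\kappa=\tau\Big\|\sum_{i=1}^m\sigma_iL_i^*L_i\Big\|\le\tau\sum_{i=1}^m\sigma_i\|L_i\|^2.
\end{equation}
All the methods known to us give up part of the forward-backward range as soon as $\kappa>0$. The condition in \cite{BN} implies $\sigma_i<\mu_i$ and $\tau/(2\beta)+2\tau\beta_0+\kappa<1$. The method of \cite{Yan} keeps the whole primal range, but an infimal convolution then forces $\kappa<1-\sigma_1/(2\mu_1)$.

The method of \cite{BN} is unusual in that its dual correction is added \emph{after} the resolvent, as in the shadow Douglas--Rachford method \cite{CMT}. We ask whether corrections of this kind can remove the loss altogether. Since large step sizes can be obtained by under-relaxation alone \cite{NAG}, we require the method to reduce to the unrelaxed forward-backward iterations when $Q$ and the $L_i$ vanish.

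The answer is affirmative. We obtain convergence on the whole region
\begin{equation}\label{e:box}
\tau<2\beta,\qquad(\forall i)\;\;\sigma_i<2\mu_i,\qquad\tau\beta_0<1,\qquad\kappa<4,
\end{equation}
with one evaluation per iteration of each resolvent and of $C$, $D_i^{-1}$, $L_i$ and $L_i^*$, and two evaluations of $Q$.

Section~\ref{s:NB} contains the notation and two lemmas. The algorithms and their convergence are in Section~\ref{s:algo}. Section~\ref{s:opt} shows that neither the constant $4$ nor the number of evaluations of $Q$ can be improved. Problem~\ref{p:min} is treated in Section~\ref{s:app}.

\section{Notations and Background}\label{s:NB}

All spaces are real Hilbert spaces, and our terminology is that of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$, and $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$. An operator $A$ is uniformly monotone at $x$ if $\scal{x-y}{x^*-y^*}\ge\phi(\|x-y\|)$ whenever $x^*\in Ax$ and $y^*\in Ay$, for some increasing function $\phi$ vanishing only at $0$. We write $(u_k)\in\ell^2$ if $\sum_k\|u_k\|^2<+\infty$.

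\begin{notation}
Set $\GG=\bigoplus_{i=1}^m\GG_i$, with generic element $v=(v_1,\dots,v_m)$, and define
\[
\MM\colon(x,v)\mapsto\Big((A+C+Q)x-z+\sum_{i=1}^mL_i^*v_i\Big)\times\prod_{i=1}^m\big((B_i^{-1}+D_i^{-1})v_i+r_i-L_ix\big).
\]
This operator is maximally monotone \cite[Corollary 25.5]{BC}, and $Z$ is its set of zeros. A point $x$ solves \eqref{e:pri} if and only if $(x,v)\in Z$ for some $v$. Hence $Z\neq\varnothing$.
\end{notation}

The first lemma is a rearrangement of the fact that the Halmos dilation of a contraction is unitary \cite{Halmos}.

\begin{lemma}\label{l:dil}
Let $K\colon\HH\to\GG$ be bounded and linear, and let $c,c'>0$ satisfy $cc'\|K\|^2<1$. Set $P=(\Id-cc'K^*K)^{-1}$ and $P'=(\Id-cc'KK^*)^{-1}$, and write $\|a\|_P^2=\scal{Pa}{a}$. Then, for all $a\in\HH$ and $b\in\GG$, with the same sign in both places,
\begin{equation}\label{e:dil}
\frac1c\|a\pm cK^*b\|_P^2-\frac1{c'}\|b\pm c'Ka\|_{P'}^2=\frac1c\|a\|^2-\frac1{c'}\|b\|^2.
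\end{equation}
\end{lemma}

\begin{proof}
We have $KP=P'K$, so the mixed terms cancel. The remaining terms are
\[
\frac1c\scal{(\Id-cc'K^*K)Pa}{a}-\frac1{c'}\scal{P'(\Id-cc'KK^*)b}{b}.\qedhere
\]
\end{proof}

The primal and dual halves of our algorithms are instances of one recursion, driven by an input sequence $(p_k)_{k\in\NN}$.

\begin{notation}\label{n:orbit}
On a Hilbert space, let $\sA$ be maximally monotone, let $\sC$ be $\gamma$-cocoercive with $\gamma>1/2$, and let $\sQ$ be monotone and $\chi$-Lipschitzian. Let $\omega\in\left]0,2\right[$ and $\rho\ge0$, suppose that $\chi^2<1-2\rho$, and set
\[
\theta=1+2\rho,\qquad c=\frac{\theta}{2-\omega}.
\]
An \emph{orbit} is a sequence $(p_k,x_k,s_k,q_k)_{k\in\NN}$ such that
\begin{equation}\label{e:orbit}
\begin{cases}
d_k=p_k-s_k,\qquad \delta_k=\sQ(x_k+d_k)-q_k,\\
s_{k+1}=s_k+\omega d_k,\qquad q_{k+1}=q_k+\rho(\delta_k-d_k),\\
y_{k+1}=x_k+d_k-\sQ(x_k+d_k-\delta_k)+q_k,\\
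x_{k+1}=J_{\sA}(y_{k+1}-\sC y_{k+1}+s_{k+1}-q_{k+1}).
\end{cases}
\end{equation}
If $\rho=0$, we require that $\sQ=0$ and $q_k\equiv0$, and all terms containing $1/\rho$ below are omitted. To an orbit we attach
\begin{gather*}
y_k^*=\sC y_k,\qquad x_k^*=y_k-y_k^*+s_k-q_k-x_k\in\sA x_k\qquad(k\ge1),\\
b_k=x_k-cs_k,\qquad a_k=b_k+2cp_k,\qquad\hat x_{k+1}=\tfrac12(x_k+x_{k+1}+\theta d_k)\qquad(k\ge0).
\end{gather*}
Since $c(2p_k-s_k-s_{k+1})=\theta d_k$, we have
\begin{equation}\label{e:wave}
a_k-b_k=2cp_k\quad\text{and}\quad a_k+b_{k+1}=2\hat x_{k+1}.
\end{equation}
If $p\in(\sA+\sC+\sQ)x$, then $(p,x,p,\sQ x)$ is a \emph{constant orbit}, along which $d_k=\delta_k=0$ and $y_k=\hat x_k=x$.
\end{notation}

\begin{lemma}\label{l:orbit}
Take two orbits, the second one being constant if $\rho>0$. Let a tilde denote the difference between their variables, and define the nonnegative numbers
\begin{align*}
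H_k&=\frac{1}{2\omega\theta}\|\theta\tilde s_k-\omega\tilde x_k\|^2+\frac1\rho\|\tilde q_k+\rho\tilde x_k\|^2+\frac{\rho(1-2\rho)}{\theta}\|\tilde x_k\|^2,\\
E_k&=\|\tilde y_k\|^2+\frac c\omega\|\tilde s_k\|^2+\frac1\rho\|\tilde q_k\|^2,\\
R_k&=2\scal{\tilde x_k}{\tilde x_k^*}+\|\tilde y_k-\tilde x_k-\tilde y_k^*\|^2+(2\gamma-1)\|\tilde y_k^*\|^2,\\
S_k&=(1-2\rho-\chi^2)\|\tilde\delta_k\|^2+\rho\|\tilde\delta_k+\tilde d_k\|^2.
\end{align*}
Then, for every $k\in\NN$,
\begin{equation}\label{e:block}
H_{k+1}+\frac1{2c}\|\tilde b_{k+1}\|^2+R_{k+1}\;\le\;E_{k+1}\;\le\;H_k+\frac1{2c}\|\tilde a_k\|^2-S_k.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the squares and using $c(2-\omega)=\theta=1+2\rho$ gives
\begin{equation}\label{e:F}
H_k+\frac1{2c}\|\tilde b_k\|^2=\|\tilde x_k\|^2-2\scal{\tilde s_k-\tilde q_k}{\tilde x_k}+\frac c\omega\|\tilde s_k\|^2+\frac1\rho\|\tilde q_k\|^2.
\end{equation}
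For $k\ge1$, the definition of $x_k^*$ yields
\begin{align*}
2\scal{\tilde x_k}{\tilde x_k^*}&=\|\tilde y_k\|^2-\|\tilde x_k\|^2+2\scal{\tilde s_k-\tilde q_k}{\tilde x_k}\\
&\quad-\|\tilde y_k-\tilde x_k-\tilde y_k^*\|^2+\|\tilde y_k^*\|^2-2\scal{\tilde y_k}{\tilde y_k^*}.
\end{align*}
Since $\scal{\tilde y_k}{\tilde y_k^*}\ge\gamma\|\tilde y_k^*\|^2$, this and \eqref{e:F} prove the first inequality in \eqref{e:block}.

We turn to the second one. We have
\[
\frac{\|\tilde a_k\|^2-\|\tilde b_k\|^2}{2c}=2\scal{\tilde p_k}{\tilde b_k+c\tilde p_k}=2\scal{\tilde s_k+\tilde d_k}{\tilde x_k+c\tilde d_k}.
\]
As $1+c\omega-2c=-2\rho$, it follows that
\begin{equation}\label{e:s}
\|\tilde x_k+\tilde d_k\|^2+\frac c\omega\|\tilde s_{k+1}\|^2
=\frac{\|\tilde a_k\|^2-\|\tilde b_k\|^2}{2c}+\|\tilde x_k\|^2-2\scal{\tilde s_k}{\tilde x_k}+\frac c\omega\|\tilde s_k\|^2-2\rho\|\tilde d_k\|^2.
\end{equation}
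If $\rho=0$, then $y_{k+1}=x_k+d_k$ and $S_k=0$, so \eqref{e:F} and \eqref{e:s} complete the proof.

Now let $\rho>0$, and let the second orbit be $(p,x,p,\sQ x)$. Then $\tilde d_k=d_k$ and $\tilde\delta_k=\delta_k$. Set $u=x_k+d_k$ and $u'=u-\delta_k$, so that $y_{k+1}=u'+\sQ u-\sQ u'$ and $\sQ u-\sQ x=\delta_k+\tilde q_k$. Since $\sQ$ is monotone and $\chi$-Lipschitzian,
\begin{align*}
\|\tilde y_{k+1}\|^2&\le\|u'-x\|^2+2\scal{u'-x}{\delta_k+\tilde q_k}+\chi^2\|\delta_k\|^2\\
&=\|\tilde x_k+d_k\|^2-(1-\chi^2)\|\delta_k\|^2+2\scal{\tilde q_k}{\tilde x_k+d_k-\delta_k}.
\end{align*}
The update of $q_k$ therefore gives
\[
\|\tilde y_{k+1}\|^2+\frac1\rho\|\tilde q_{k+1}\|^2\le\|\tilde x_k+d_k\|^2+2\scal{\tilde q_k}{\tilde x_k}+\frac1\rho\|\tilde q_k\|^2-(1-\chi^2)\|\delta_k\|^2+\rho\|\delta_k-d_k\|^2.
\]
It remains to add \eqref{e:s}, to use \eqref{e:F}, and to note that, by the parallelogram law,
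\[
2\rho\|d_k\|^2+(1-\chi^2)\|\delta_k\|^2-\rho\|\delta_k-d_k\|^2=S_k.\qedhere
\]
\end{proof}

\section{Algorithms and convergences}\label{s:algo}

We begin with the case $Q=0$. Each side feeds a running average of the coupling term to its resolvent and adds the remainder outside the resolvent. It then sends to the other side the midpoint of its forward-backward step.

\begin{algorithm}\label{a:1}
Let $\tau,\sigma_1,\dots,\sigma_m>0$ and $\omega\in\left]0,2\right[$. Let $x_0,s_0\in\HH$ and $v_0,\hat v_0,t_0\in\GG$. For $k\in\NN$, iterate
\begin{equation}\label{e:a1}
\left\lfloor
\begin{array}{l}
d_k=-\tau\sum_{i=1}^mL_i^*\hat v_{i,k}-s_k,\qquad s_{k+1}=s_k+\omega d_k\\
y_{k+1}=x_k+d_k\\
x_{k+1}=J_{\tau A}\big(y_{k+1}-\tau(Cy_{k+1}-z)+s_{k+1}\big)\\
\hat x_{k+1}=\frac12(x_{k+1}+y_{k+1})\\
\text{For }i=1,\dots,m\\
\left\lfloor
\begin{array}{l}
e_{i,k}=\sigma_iL_i\hat x_{k+1}-t_{i,k},\qquad t_{i,k+1}=t_{i,k}+\omega e_{i,k}\\
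w_{i,k+1}=v_{i,k}+e_{i,k}\\
v_{i,k+1}=J_{\sigma_iB_i^{-1}}\big(w_{i,k+1}-\sigma_i(D_i^{-1}w_{i,k+1}+r_i)+t_{i,k+1}\big)\\
\hat v_{i,k+1}=\frac12(v_{i,k+1}+w_{i,k+1}).
\end{array}\right.
\end{array}\right.
\end{equation}
\end{algorithm}

For a general $Q$, we insert an extragradient step \cite{Kor} for the shifted operator $\tau Q-q_k$ and compensate for the shift inside the resolvent.

\begin{algorithm}\label{a:2}
In addition to the data of Algorithm~\ref{a:1}, let $\rho\in\left]0,1/2\right[$ and $q_0\in\HH$. Iterate \eqref{e:a1} with the lines defining $y_{k+1}$, $x_{k+1}$ and $\hat x_{k+1}$ replaced by
\begin{equation}\label{e:a2}
\left\lfloor
\begin{array}{l}
\delta_k=\tau Q(x_k+d_k)-q_k,\qquad q_{k+1}=q_k+\rho(\delta_k-d_k)\\
y_{k+1}=x_k+d_k-\tau Q(x_k+d_k-\delta_k)+q_k\\
x_{k+1}=J_{\tau A}\big(y_{k+1}-\tau(Cy_{k+1}-z)+s_{k+1}-q_{k+1}\big)\\
\hat x_{k+1}=\frac12\big(x_k+x_{k+1}+(1+2\rho)d_k\big).
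\end{array}\right.
\end{equation}
\end{algorithm}

Our main result covers both algorithms.

\begin{theorem}\label{t:main}
In Problem~\ref{p:inc}, let $(x_k,v_k)_{k\in\NN}$ be generated by Algorithm~\ref{a:2} or, if $Q=0$, by Algorithm~\ref{a:1}. In the latter case, set $\rho=\beta_0=0$. Suppose that
\begin{equation}\label{e:step}
\tau<2\beta,\qquad(\forall i)\;\;\sigma_i<2\mu_i,\qquad\tau^2\beta_0^2<1-2\rho,\qquad\kappa<\frac{(2-\omega)^2}{1+2\rho}.
\end{equation}
Then there exists $(\overline x,\overline v)\in Z$ with the following properties.
\begin{enumerate}
\item\label{i:1} The sequences $(x_{k+1}-x_k)$, $(v_{k+1}-v_k)$ and $(\operatorname{dist}(0,\MM(x_k,v_k)))_{k\ge1}$ are in $\ell^2$.
\item\label{i:2} $x_k\rightharpoonup\overline x$ and $v_k\rightharpoonup\overline v$.
\item\label{i:3} If $A$, $C$ or $Q$ is uniformly monotone at $\overline x$, then $x_k\to\overline x$. If $B_j^{-1}$ or $D_j^{-1}$ is uniformly monotone at $\overline v_j$, then $v_{j,k}\to\overline v_j$.
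\item\label{i:4} For Algorithm~\ref{a:1}, $\operatorname{dist}(0,\MM(x_k,v_k))=o(1/\sqrt k)$.
\end{enumerate}
In particular, all step sizes satisfying \eqref{e:box} are admissible when $\omega$ and $\rho$ are small enough. The choice of $\omega$ and $\rho$ depends only on $\kappa$ and $\tau\beta_0$.
\end{theorem}

\begin{proof}
Throughout the proof, $\HH$ and $\GG$ carry the equivalent scalar products $\tau^{-1}\scal{x}{y}$ and $\sum_i\sigma_i^{-1}\scal{v_i}{w_i}$. Set
\begin{gather*}
\sA=\tau(A-z),\qquad\sC=\tau C,\qquad\sQ=\tau Q,\qquad Kx=(\sigma_iL_ix)_i,\\
\sB v=\prod_i\sigma_i(B_i^{-1}v_i+r_i),\qquad\sD v=(\sigma_iD_i^{-1}v_i)_i.
\end{gather*}
Then $K^*v=\tau\sum_iL_i^*v_i$ and $\|K\|^2=\kappa$. The operators $\sA$ and $\sB$ are maximally monotone, $\sQ$ is monotone and $\tau\beta_0$-Lipschitzian, and $\sC$ and $\sD$ are cocoercive with constants $\beta/\tau>1/2$ and $\min_i\mu_i/\sigma_i>1/2$.

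We call \emph{trajectory} any sequence $\xi_k=(x_k,s_k,q_k,v_k,t_k,\hat v_k)$ generated by the algorithm, with $q_k=0$ if $\rho=0$. It consists of two orbits in the sense of Notation~\ref{n:orbit}. The primal orbit is $(-K^*\hat v_k,x_k,s_k,q_k)$, for the data $(\sA,\sC,\sQ,\rho)$. The dual orbit is $(K\hat x_{k+1},v_k,t_k,0)$, for the data $(\sB,\sD,0,0)$. We mark the quantities $a,b,c,H,E,R$ of the dual orbit with a prime, and write $v_k^*\in\sB v_k$ for its variable $x_k^*$. Thus $c'=1/(2-\omega)$, and \eqref{e:step} gives $cc'\|K\|^2<1$. Every $(x,v)\in Z$ defines a constant trajectory
\[
\xi(x,v)=(x,-K^*v,\sQ x,v,Kx,v).
\]

\emph{A Lyapunov function.} Take two trajectories, the second one being constant if $\rho>0$. By \eqref{e:wave},
\begin{equation}\label{e:link}
\tilde a_{k+1}-\tilde b_{k+1}=-cK^*(\tilde a'_k+\tilde b'_{k+1})\quad\text{and}\quad\tilde a'_k-\tilde b'_k=c'K(\tilde a_k+\tilde b_{k+1}).
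\end{equation}
Set $\alpha_k=\tilde a_k+cK^*\tilde b'_k$. Then \eqref{e:link} can be written as
\[
\alpha_{k+1}=\tilde b_{k+1}-cK^*\tilde a'_k\quad\text{and}\quad\tilde b'_k+c'K\tilde a_k=\tilde a'_k-c'K\tilde b_{k+1}.
\]
We apply Lemma~\ref{l:dil} to $(\tilde a_k,\tilde b'_k)$ with the plus sign and to $(\tilde b_{k+1},\tilde a'_k)$ with the minus sign. The two terms involving $P'$ coincide, so subtraction gives
\begin{equation}\label{e:lossless}
\frac{\|\alpha_k\|_P^2-\|\alpha_{k+1}\|_P^2}{c}=\frac{\|\tilde a_k\|^2-\|\tilde b_{k+1}\|^2}{c}+\frac{\|\tilde a'_k\|^2-\|\tilde b'_k\|^2}{c'}.
\end{equation}
Define
\[
\Gamma_k=H_k+H'_k+\frac1{2c}\|\alpha_k\|_P^2+\frac1{2c'}\|\tilde b'_k\|^2.
\]
Note that $\Gamma_k=N(\tilde\xi_k)$, where $N$ is a fixed continuous nonnegative quadratic form. Adding \eqref{e:block} for the primal and dual orbits and using \eqref{e:lossless}, we obtain
\begin{equation}\label{e:fejer}
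\Gamma_{k+1}+R_{k+1}+R'_{k+1}+S_k\le\Gamma_k.
\end{equation}

Moreover, there is a constant $M$, independent of $k$ and of the trajectories, such that
\begin{equation}\label{e:coer}
\|\tilde x_{k+1}\|^2+\|\tilde s_{k+1}\|^2+\|\tilde v_{k+1}\|^2+\|\tilde t_{k+1}\|^2\le M\Gamma_k.
\end{equation}
Indeed, $P\succcurlyeq\Id$, so a multiple of $\Gamma_k$ bounds $\|\alpha_k\|^2$ and $\|\tilde b'_k\|^2$, and hence $\|\tilde a_k\|^2$. It then bounds $E_{k+1}$ and $\|\tilde b_{k+1}\|^2$ by \eqref{e:block}, next $\|\tilde a'_k\|^2$ by \eqref{e:link}, and finally $E'_{k+1}$ and $\|\tilde b'_{k+1}\|^2$ by \eqref{e:block} again. Since $x_{k+1}=b_{k+1}+cs_{k+1}$ and $v_{k+1}=b'_{k+1}+c't_{k+1}$, \eqref{e:coer} follows.

\ref{i:1}: Let $(x,v)\in Z$ and compare $(\xi_k)$ with $\xi(x,v)$. By \eqref{e:fejer} and \eqref{e:coer}, $N(\xi_k-\xi(x,v))$ converges, $(x_k,v_k)$ is bounded, and
\begin{equation}\label{e:l2}
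(\sC y_k-\sC x),\quad(y_k-x_k),\quad(w_k-v_k),\quad(\delta_k)\quad\text{are in }\ell^2.
\end{equation}
We claim that $(d_k)$ and $(x_{k+1}-x_k)$ are in $\ell^2$. If $\rho>0$, this follows from $\sum_kS_k<+\infty$, from \eqref{e:l2}, and from $\|y_{k+1}-x_k\|\le\|d_k\|+2\|\delta_k\|$.

If $\rho=0$, we may also compare $(\xi_{k+1})$ with $(\xi_k)$. Then \eqref{e:fejer} yields
\begin{equation}\label{e:succ}
\sum_{k\ge1}\scal{x_{k+1}-x_k}{x_{k+1}^*-x_k^*}<+\infty.
\end{equation}
By \eqref{e:l2}, the sequences $(x_k^*-s_k+\sC x)$ and $(d_k-x_{k+1}+x_k)=(y_{k+1}-x_{k+1})$ are in $\ell^2$. Since $s_{k+1}-s_k=\omega d_k$, we get $x_{k+1}^*-x_k^*=\omega(x_{k+1}-x_k)+\varepsilon_k$ with $(\varepsilon_k)\in\ell^2$. Hence
\[
\frac\omega2\|x_{k+1}-x_k\|^2\le\scal{x_{k+1}-x_k}{x_{k+1}^*-x_k^*}+\frac1{2\omega}\|\varepsilon_k\|^2,
\]
and \eqref{e:succ} proves the claim.

In both cases, $(\hat x_{k+1}-x_k)$ and $(\hat x_{k+2}-\hat x_{k+1})$ are therefore in $\ell^2$. Since
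\[
e_{k+1}=(1-\omega)e_k+K(\hat x_{k+2}-\hat x_{k+1})\quad\text{and}\quad|1-\omega|<1,
\]
so is $(e_k)$, and so is $(v_{k+1}-v_k)=(v_{k+1}-w_{k+1}+e_k)$. For $k\ge1$, define $\Delta_k=(\Delta_k^1,\Delta_k^2)$ by
\begin{equation}\label{e:res}
\begin{aligned}
\Delta_k^1&=x_k^*+\sC x_k+\sQ x_k+K^*v_k\\
&=(y_k-x_k)+(\sC x_k-\sC y_k)+\big(\sQ x_k-\sQ(x_k+d_k)\big)+\delta_k-d_k+\tfrac12K^*(v_k-w_k),\\
\Delta_k^2&=v_k^*+\sD v_k-Kx_k\\
&=(w_k-v_k)+(\sD v_k-\sD w_k)-e_k+K(\hat x_{k+1}-x_k).
\end{aligned}
\end{equation}
Then $(\Delta_k)\in\ell^2$. Dividing the components of $\Delta_k$ by $\tau,\sigma_1,\dots,\sigma_m$ gives an element of $\MM(x_k,v_k)$, which proves \ref{i:1}.

\ref{i:2}: Let $(x,v)\in Z$, and set $x^*=-K^*v-\sC x-\sQ x\in\sA x$ and $v^*=Kx-\sD v\in\sB v$. The scalar product of $\Delta_k$ with $(x_k-x,v_k-v)$ tends to $0$. It is the sum of the nonnegative numbers
\begin{equation}\label{e:five}
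\begin{gathered}
\scal{x_k-x}{x_k^*-x^*},\qquad\scal{x_k-x}{\sC x_k-\sC x},\qquad\scal{x_k-x}{\sQ x_k-\sQ x},\\
\scal{v_k-v}{v_k^*-v^*},\qquad\scal{v_k-v}{\sD v_k-\sD v},
\end{gathered}
\end{equation}
so each of them tends to $0$.

Suppose that $(x_{k_n},v_{k_n})\rightharpoonup(x,v)$. By \ref{i:1} and \cite[Proposition 20.38]{BC}, $(x,v)\in Z$. Let $q$ be a weak cluster point of the bounded sequence $(\sQ x_{k_n})$. For every $u\in\HH$,
\begin{align*}
0&\le\scal{x_k-u}{\sQ x_k-\sQ u}\\
&=\scal{x_k-x}{\sQ x_k-\sQ x}+\scal{x_k-x}{\sQ x-\sQ u}+\scal{x-u}{\sQ x_k-\sQ u}.
\end{align*}
Passing to the limit along a subsequence gives $\scal{x-u}{q-\sQ u}\ge0$. Since $\sQ$ is maximally monotone, $q=\sQ x$. Thus $\sQ x_{k_n}\rightharpoonup\sQ x$. By the proof of \ref{i:1}, the vectors $s_k+K^*v_k$, $q_k-\sQ x_k$, $t_k-Kx_k$ and $\hat v_k-v_k$ tend to $0$. Consequently, $\xi_{k_n}\rightharpoonup\xi(x,v)$.

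Now let $(x,v)$ and $(x',v')$ be two weak sequential cluster points of $(x_k,v_k)$, and set $\xi=\xi(x,v)$ and $\xi'=\xi(x',v')$. The sequence $N(\xi_k-\xi)-N(\xi_k-\xi')$ converges, and it is a continuous affine function of $\xi_k$. Along the two subsequences, its limit equals $-N(\xi-\xi')$ and $N(\xi-\xi')$, respectively. Hence $N(\xi-\xi')=0$. Applying \eqref{e:coer} to the constant trajectories $\xi$ and $\xi'$ gives $(x,v)=(x',v')$. The bounded sequence $(x_k,v_k)$ therefore converges weakly to a point $(\overline x,\overline v)\in Z$.

\ref{i:3}: This follows from the convergence to $0$ of the numbers \eqref{e:five} with $(x,v)=(\overline x,\overline v)$. Here the last two are sums over $i$ of nonnegative terms.

\ref{i:4}: Compare $(\xi_{k+1})$ with $(\xi_k)$. The sequence $\Gamma_k=N(\xi_{k+1}-\xi_k)$ is nonincreasing by \eqref{e:fejer}, and it is summable by the proof of \ref{i:1}. Hence $\Gamma_k=o(1/k)$. By \eqref{e:coer}, the vectors $x_{k+1}-x_k$, $v_{k+1}-v_k$, $d_k$ and $e_k$ are $o(1/\sqrt k)$. So are $y_k-x_k$, $w_k-v_k$ and $\hat x_{k+1}-x_k$, and \eqref{e:res} gives the result.
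\end{proof}

\begin{remark}
We compare Theorem~\ref{t:main} with earlier results, taking $m=1$ and dropping the index $i$.
\begin{enumerate}
\item If $L=0$, $Q=0$ and $s_0=t_0=q_0=0$, both algorithms reduce to two unrelaxed forward-backward iterations. For $\omega=1$ and $k\ge1$, the dual update is
\[
w_{k+1}=J_{\sigma B^{-1}}\big(w_k+\sigma(L\hat x_k-D^{-1}w_k-r)\big)+\sigma L(\hat x_{k+1}-\hat x_k).
\]
This is a shadow step of the type used in \cite{CMT,BN}; see also \cite{LaP}. In Algorithm~\ref{a:1}, the primal update then has the same form, and the condition is $\tau<2\beta$, $\sigma<2\mu$, $\kappa<1$.

\item For $Q=0$, the method of \cite{Condat,Vu} is known to converge if $\kappa<(1-\frac{\tau}{2\beta})(1-\frac{\sigma}{2\mu})$ with both factors positive \cite{LoP}. The method of \cite{Yan} is known to converge if $\tau<2\beta$ and $\kappa<1-\frac\sigma{2\mu}$. No refinement of the analysis can uncouple these conditions or that of \cite{BN}. Indeed, on $\RR$ with $A=C=B^{-1}=0$ and $D^{-1}=\mu^{-1}\Id$, all three methods have the characteristic polynomial
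\[
(\lambda-1)(\lambda-1+\sigma/\mu)+\kappa(2\lambda-1).
\]
It has a root below $-1$ as soon as $3\kappa>4-2\sigma/\mu$.

\item The region is also new when $D^{-1}=0$ and $Q=0$. The bound $\kappa<4/3$ is known for several two-function methods \cite{ZLY,YLY}, and we borrow from those analyses the use of monotonicity between successive iterates. However, Dai and Yan \cite{DY} show that the rectangle $\tau<2\beta$, $\kappa<4/3$ fails for the three-function methods of \cite{LaP,Yan}. Algorithm~\ref{a:1} covers it whenever $\omega\le2-2/\sqrt3$. For subdifferentials without forward terms, tuning the extrapolation of the Chambolle--Pock method gives bounds on $\kappa$ up to $2$ \cite{BUG,Upa}.

\item A bound of the form $\kappa<(2-\omega_1)(2-\omega_2)$ appears in \cite{CYBC}, for $C=D^{-1}=Q=0$. There $\omega_1$ and $\omega_2$ are relaxation parameters of the resolvent steps, and the unrelaxed method has the bound $1$. Here $\omega$ acts only on the coupling terms.

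\item For $L=0$, Algorithm~\ref{a:2} admits every $\tau<\min\{2\beta,1/\beta_0\}$. The forward-backward-half-forward method \cite{BD} uses the same evaluations and requires $\frac{\tau}{2\beta}+\tau^2\beta_0^2<1$. Its primal-dual extension \cite{Roldan}, for $D^{-1}=0$, requires $\frac{\tau}{2\beta}+\tau^2\beta_0^2+\kappa<1$.

\item The bound $\kappa<(2-\omega)^2$ is exact for Algorithm~\ref{a:1}. On $\RR$, take $\tau=\sigma=1$ and $L=2-\omega$, and let $A$, $C$, $B^{-1}$, $D^{-1}$, $z$ and $r$ vanish. Then
\[
\hat v_k=(-1)^{k+1},\qquad x_k=v_k=(1+\omega/2)\hat v_k,\qquad s_k=t_k=\omega\hat v_k
\]
is a trajectory.

\item The vectors $a_k$ and $b_k$ play the role of the wave variables of digital filter theory \cite{Fett}. In that language, \eqref{e:block} says that each side is passive, and \eqref{e:lossless} says that exchanging midpoints is lossless. The coupling thus uses none of the dissipation $R_k$, which is why $\beta$ and $\mu$ do not restrict $\kappa$.
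\end{enumerate}
\end{remark}

\section{Optimality of the step sizes}\label{s:opt}

In this section $m=1$ and $z=r=0$. The bounds $\tau<2\beta$ and $\sigma<2\mu$ are already necessary for the forward-backward method. We prove two further limitations, for stationary methods with an arbitrary stable linear memory. The arguments are in the spirit of the stability barriers for explicit time discretizations \cite{JN}.

A \emph{filter} is a power series $\varphi(\zeta)=\sum_{j\ge0}\varphi^{(j)}\zeta^j$ with real, absolutely summable coefficients. It acts on sequences $(u_k)_{k\in\mathbb Z}$ that are bounded as $k\to-\infty$ by
\[
(\varphi u)_k=\sum_{j\ge0}\varphi^{(j)}u_{k-j}.
\]
If $u_k=\zeta^{-k}$ with $0<|\zeta|<1$, then $\varphi u=\varphi(\zeta)u$. We call a scheme \emph{unstable} on a problem if it has a solution of this kind that is unbounded as $k\to+\infty$.

Let first $C=D^{-1}=Q=0$. Methods that evaluate $L$ and $L^*$ once per iteration, and reduce to unrelaxed resolvent iterations for $L=0$, are modelled by
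\begin{equation}\label{e:class1}
\begin{aligned}
p_k&=-\tau L^*\hat v_k,&x_{k+1}&=J_{\tau A}\big(x_k+(\varphi_1p)_k\big),&\hat x_{k+1}&=(\psi_1x)_{k+1}+(\eta_1p)_k,\\
p'_k&=\sigma L\hat x_{k+1},&v_{k+1}&=J_{\sigma B^{-1}}\big(v_k+(\varphi_2p')_k\big),&\hat v_{k+1}&=(\psi_2v)_{k+1}+(\eta_2p')_k.
\end{aligned}
\end{equation}
The filters satisfy $\varphi_j(1)=\psi_j(1)=1$ and $\eta_j(1)=0$, so that the points of $Z$ give constant solutions. They may depend on $\tau$, on $\sigma$ and on a bound $\Lambda$ for $\|L\|$. This class contains the Chambolle--Pock method with any extrapolation and the method of \cite{BN}. It also contains Algorithm~\ref{a:1}, for which
\begin{equation}\label{e:filters}
\varphi_j=\frac{1+\omega-\zeta}{1-(1-\omega)\zeta},\qquad\psi_j=\frac{1+\zeta}2,\qquad\eta_j=\frac{1-\zeta}{2(1-(1-\omega)\zeta)}.
\end{equation}

\begin{theorem}\label{t:four}
If $\tau\sigma\Lambda^2>4$, every scheme \eqref{e:class1} is unstable on a problem with $\HH=\GG=\RR$, $A=B^{-1}=0$ and $0<L\le\Lambda$.
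\end{theorem}

\begin{proof}
Set $G_j=\varphi_j\psi_j/(1-\zeta)+\eta_j$ and $F=\zeta G_1G_2$. For $p_k=\zeta^{-k}$ with $0<|\zeta|<1$, the updates have exponential solutions with $\hat x_{k+1}=G_1(\zeta)p_k$ and $\hat v_{k+1}=G_2(\zeta)p'_k$. They satisfy $p_k=-\tau L\hat v_k$ if $1+\tau\sigma L^2F(\zeta)=0$. In that case, the real or the imaginary part is an unbounded solution.

Suppose that the scheme is unstable for no $L\in\left]0,\Lambda\right]$. Then $1+\tau\sigma\Lambda^2F$ is holomorphic in the open unit disc and omits $\left]-\infty,0\right]$. Its principal square root has positive real part and equals $1$ at the origin. The Schwarz lemma yields
\[
(\forall\zeta\in\left]0,1\right[)\qquad|1+\tau\sigma\Lambda^2F(\zeta)|\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2.
\]
Since $(1-\zeta)^2F(\zeta)\to1$ as $\zeta\uparrow1$, we obtain $\tau\sigma\Lambda^2\le4$.
\end{proof}

Next let $A=0$ and $L=0$, and let $x_k$ denote the point at which $C$ is evaluated. Methods that evaluate $Q$ once per iteration, and reduce to the forward step for $Q=0$, are modelled by
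\begin{equation}\label{e:class2}
\hat x_k=(\psi x)_k+\tau(\vartheta\,Cx)_k+(\eta p)_{k-1},\qquad p_k=-\tau Q\hat x_k,\qquad x_{k+1}=x_k-\tau Cx_k+(\varphi p)_k,
\end{equation}
with $\varphi(1)=\psi(1)=1$. The four filters may depend on $\tau$ and $\beta_0$. Like the parameters of Algorithm~\ref{a:2}, they do not depend on $\beta$. The treatment of $Q$ in \cite{MT,BN} corresponds to $\varphi=2-\zeta$, $\psi=1$ and $\vartheta=\eta=0$.

\begin{theorem}\label{t:one}
Let $\tau>0$, and let $\beta_0>0$ be arbitrarily small. Every scheme \eqref{e:class2} is unstable for some linear operators $C$ and $Q$ on $\RR^2$ such that $C$ is $\beta$-cocoercive with $\tau<2\beta$, and $Q$ is monotone and $\beta_0$-Lipschitzian.
\end{theorem}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$. Let $\tau C$ and $\tau Q$ be the multiplications by $1-t$ and $q$, where $|t|<1$, $\operatorname{Re}q>0$ and $|q|<\tau\beta_0$. These operators are admissible, because $\operatorname{Re}\frac1{1-t}>\frac12$. For $0<|\zeta|<1$, there is a solution with $p_k=\zeta^{-k}$ whenever $1+qG(\zeta,t)=0$, where
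\[
G(\zeta,t)=\frac{\zeta\varphi\,(\psi+(1-t)\vartheta)}{1-\zeta t}+\zeta\eta=\frac{U(\zeta)}{1-\zeta t}+V(\zeta),
\]
with $U=\varphi\,(\zeta\psi+(\zeta-1)\vartheta)$ and $V=\varphi\vartheta+\zeta\eta$. Note that $U(1)=1$ and $U(0)+V(0)=0$.

Suppose that the scheme is unstable for no such $t$ and $q$. Then, for $|\zeta|<1$ and $|t|<1$, $G$ omits the open set
\[
\Omega=\big\{w\in\mathbb C\mid\operatorname{Re}w<0,\ |w|>1/(\tau\beta_0)\big\}.
\]
By continuity, the same holds for $|\zeta|=1$. Fix such a $\zeta$ with $U(\zeta)\ne0$. As $t$ ranges over the open unit disc, $G(\zeta,t)$ ranges over the half-plane $V(\zeta)+U(\zeta)\{w\mid\operatorname{Re}w>1/2\}$. This half-plane misses $\Omega$ only if
\[
U(\zeta)>0\quad\text{and}\quad\tfrac12U(\zeta)+\operatorname{Re}V(\zeta)\ge0.
\]
Thus $U$ is real on the unit circle. Being holomorphic in the disc and continuous on its closure, it is constant, so $U\equiv1$. Hence $\operatorname{Re}V\ge-1/2$ on the circle, and the mean value property gives $V(0)\ge-1/2$. This contradicts $V(0)=-U(0)=-1$.
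\end{proof}

We do not claim that the bound $\tau\beta_0<1$ is optimal among methods with two evaluations of $Q$. Nor do we claim a speed-up on every problem, since the constants in the proof of Theorem~\ref{t:main} deteriorate as $\omega$ or $\rho$ tends to $0$. On the following standard model, however, the larger step sizes do translate into speed.

\begin{proposition}
Let $\HH=\GG=\RR^n$, $A=B^{-1}=\nu\Id$, $C=D^{-1}=Q=0$ and $\tau=\sigma<2-\omega$. For all sufficiently small $\nu>0$ and all $L$ with $\|L\|\le1$, the iteration matrix $T$ of Algorithm~\ref{a:1} has spectral radius at most $(1+2\tau\nu)^{-1/2}$.
\end{proposition}

\begin{proof}
By the singular value decomposition, we may assume that $n=1$ and $K=\tau L\in[0,\tau]$. Set $\varepsilon=\tau\nu$ and $u=1-\zeta$. With the filters \eqref{e:filters}, the functions $G_j$ in the proof of Theorem~\ref{t:four} become
\[
G=\frac{\varphi_j\psi_j}{u+\varepsilon}+\eta_j=\frac{2\omega+(2-\omega+\varepsilon)u}{2(\omega+(1-\omega)u)(u+\varepsilon)}.
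\]
Accordingly, $\det(\Id-\zeta T)$ is a nonzero multiple of
\[
4\big(\omega+(1-\omega)u\big)^2(u+\varepsilon)^2+K^2\zeta\big(2\omega+(2-\omega+\varepsilon)u\big)^2.
\]
Suppose that the claim fails. Then there is a convergent sequence of triples $(\varepsilon,K,\zeta)$ with $\varepsilon\downarrow0$, where $\zeta$ is a root and $|\zeta|^2<1+2\varepsilon$. For $\varepsilon=0$ and $K>0$, all trajectories tend to $0$ by Theorem~\ref{t:main}, so there is no root in the closed unit disc. For $\varepsilon=K=0$, the only such root is $1$. Hence $K\to0$ and $u\to0$. Taking square roots in the equation gives
\[
u+\varepsilon=\pm\mathrm iK\big(1+O(\varepsilon|u|+|u|^2)\big).
\]
Therefore $u=O(\varepsilon+K)$ and $|\zeta|^2=(1+\varepsilon)^2+K^2+O(K(\varepsilon+K)^2)$. This eventually exceeds $1+2\varepsilon$, a contradiction.
\end{proof}

For $L=0$, every scheme \eqref{e:class1} has the rate $(1+\tau\nu)^{-1}$. Thus Algorithm~\ref{a:1} retains the uncoupled rate $1-\tau\nu+O(\nu^2)$ for every $L$ with $\|L\|\le1$, and $\tau$ can be taken arbitrarily close to $2$.

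\section{Application to structured minimization problems}\label{s:app}

We return to Problem~\ref{p:min}. Its dual problem \cite{BN} is to
\begin{equation}\label{e:dual}
\underset{v\in\GG}{\text{minimize}}\;\;(f+h)^*\Big(z-\sum_{i=1}^mL_i^*v_i\Big)+\sum_{i=1}^m\big(g_i^*(O_i^*v_i)+\ell_i^*(W_i^*v_i)+\scal{v_i}{r_i}\big).
\end{equation}
Since $\ell_i$ is $\mu_i$-strongly convex, $\ell_i^*$ is differentiable and $\nabla\ell_i^*$ is $\mu_i$-cocoercive \cite[Theorem 18.15]{BC}. We use the optimality system
\begin{equation}\label{e:KT2}
\begin{cases}
z-\sum_{i=1}^mL_i^*v_i\in\partial f(x)+\nabla h(x),\\
(\forall i)\;\;O_i^*v_i\in\partial g_i(u_i)\quad\text{and}\quad L_ix-O_iu_i-r_i=W_i\nabla\ell_i^*(W_i^*v_i).
\end{cases}
\end{equation}
It is solvable under the range and qualification conditions of \cite{BN}, because the latter gives $\partial(g_i^*\circ O_i^*)=O_i\circ\partial g_i^*\circ O_i^*$.

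\begin{lemma}\label{l:KT}
Let $(x,u,v)$ satisfy \eqref{e:KT2}. Then $x$ solves \eqref{e:min}, $v$ solves \eqref{e:dual}, and $u_i$ attains the $i$th $O_i$-infimal convolution at $L_ix-r_i$.
\end{lemma}

\begin{proof}
Set $\phi_i=g_i\,\square_{O_i}(W_i\triangleright\ell_i)$. Then
\[
\phi_i(w)=\inf\{g_i(u')+\ell_i(y')\mid O_iu'+W_iy'=w\}\quad\text{and}\quad\phi_i^*=g_i^*\circ O_i^*+\ell_i^*\circ W_i^*.
\]
Set $y_i=\nabla\ell_i^*(W_i^*v_i)$, so that $W_i^*v_i\in\partial\ell_i(y_i)$ and $O_iu_i+W_iy_i=L_ix-r_i$. For all $u'$ and $y'$,
\[
g_i(u')+\ell_i(y')\ge g_i(u_i)+\ell_i(y_i)+\scal{v_i}{O_iu'+W_iy'-(L_ix-r_i)}.
\]
Hence $\phi_i(L_ix-r_i)=g_i(u_i)+\ell_i(y_i)$ and $v_i\in\partial\phi_i(L_ix-r_i)$. By the Fenchel--Young inequality, the sum of the objectives in \eqref{e:min} and \eqref{e:dual} is nonnegative at every pair of points. By its equality case, the sum vanishes at $(x,v)$.
\end{proof}

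\begin{theorem}\label{t:app}
In Problem~\ref{p:min}, suppose that \eqref{e:KT2} has a solution. Let $\omega\in\left]0,2\right[$, and let $\tau$, $(\tau_i)_{1\le i\le m}$ and $(\sigma_i)_{1\le i\le m}$ be strictly positive numbers such that
\begin{equation}\label{e:step2}
\tau<2\beta,\qquad(\forall i)\;\;\sigma_i\|W_i\|^2<2\mu_i,\qquad\tau\sum_{i=1}^m\sigma_i\|L_i\|^2+\max_{1\le i\le m}\tau_i\sigma_i\|O_i\|^2<(2-\omega)^2.
\end{equation}
Let $x_0,s_0\in\HH$, let $u_{i,0},s_{i,0}\in\mathcal Y_i$ for each $i$, and let $v_0,\hat v_0,t_0\in\GG$. For $k\in\NN$, iterate
\begin{equation}\label{e:a3}
\left\lfloor
\begin{array}{l}
d_k=-\tau\sum_{i=1}^mL_i^*\hat v_{i,k}-s_k,\qquad s_{k+1}=s_k+\omega d_k\\
x_{k+1}=\prox_{\tau f}\big(x_k+d_k-\tau(\nabla h(x_k+d_k)-z)+s_{k+1}\big)\\
\text{For }i=1,\dots,m\\
\left\lfloor
\begin{array}{l}
d_{i,k}=\tau_iO_i^*\hat v_{i,k}-s_{i,k},\qquad s_{i,k+1}=s_{i,k}+\omega d_{i,k}\\
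u_{i,k+1}=\prox_{\tau_ig_i}(u_{i,k}+d_{i,k}+s_{i,k+1})\\
e_{i,k}=\frac{\sigma_i}2\big(L_i(x_k+d_k+x_{k+1})-O_i(u_{i,k}+d_{i,k}+u_{i,k+1})\big)-t_{i,k}\\
t_{i,k+1}=t_{i,k}+\omega e_{i,k},\qquad w_{i,k+1}=v_{i,k}+e_{i,k}\\
v_{i,k+1}=w_{i,k+1}-\sigma_i\big(W_i\nabla\ell_i^*(W_i^*w_{i,k+1})+r_i\big)+t_{i,k+1}\\
\hat v_{i,k+1}=\frac12(v_{i,k+1}+w_{i,k+1}).
\end{array}\right.
\end{array}\right.
\end{equation}
Then there is a solution $(\overline x,\overline u,\overline v)$ to \eqref{e:KT2} with the following properties.
\begin{enumerate}
\item $x_k\rightharpoonup\overline x$ and $v_k\rightharpoonup\overline v$, where $\overline x$ solves \eqref{e:min} and $\overline v$ solves \eqref{e:dual}.
\item For each $i$, $u_{i,k}\rightharpoonup\overline u_i$, and $\overline u_i$ attains the $i$th $O_i$-infimal convolution at $L_i\overline x-r_i$.
\item The residual of \eqref{e:KT2} at the $k$th iterate is $o(1/\sqrt k)$.
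\end{enumerate}
\end{theorem}

\begin{proof}
Equip $\HH\times\mathcal Y_1\times\dots\times\mathcal Y_m$ with the squared norm $\tau^{-1}\|x\|^2+\sum_i\tau_i^{-1}\|u_i\|^2$. On this space, consider Problem~\ref{p:inc} with right-hand side $(\tau z,0)$, with $Q=0$, and with
\begin{gather*}
A(x,u)=\tau\partial f(x)\times\prod_i\tau_i\partial g_i(u_i),\qquad C(x,u)=(\tau\nabla h(x),0),\\
B_i^{-1}=0,\qquad D_i^{-1}=W_i\circ\nabla\ell_i^*\circ W_i^*,\qquad\boldsymbol L_i(x,u)=L_ix-O_iu_i.
\end{gather*}
The only nonzero components of $\boldsymbol L_i^*v_i$ are $\tau L_i^*v_i$ and $-\tau_iO_i^*v_i$. Hence \eqref{e:KT} becomes \eqref{e:KT2}, and Algorithm~\ref{a:1} with primal step size $1$ becomes \eqref{e:a3}.

The operator $C$ is $(\beta/\tau)$-cocoercive, and $D_i^{-1}$ is $\mu'$-cocoercive for every $\mu'>0$ such that $\mu'\|W_i\|^2\le\mu_i$. By the Minkowski and Cauchy--Schwarz inequalities,
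\[
\sum_i\sigma_i\|L_ix-O_iu_i\|^2\le\Big(\tau\sum_i\sigma_i\|L_i\|^2+\max_i\tau_i\sigma_i\|O_i\|^2\Big)\Big(\frac{\|x\|^2}\tau+\sum_i\frac{\|u_i\|^2}{\tau_i}\Big).
\]
Thus \eqref{e:step2} implies \eqref{e:step} with $\rho=0$. The conclusions follow from Theorem~\ref{t:main} and Lemma~\ref{l:KT}.
\end{proof}

\begin{remark}
Iteration \eqref{e:a3} uses the same operator evaluations as the fully split method of \cite[Section 4]{BN}, at the cost of storing the running averages and midpoints. In \cite{BN}, the step size for $f$ must be smaller than $\beta$, and one inequality links $\beta$, $\mu_i$, $W_i$, $L_i$ and $O_i$. In \eqref{e:step2}, each smooth term imposes only the bound that it would impose in the gradient method.
\end{remark}

\end{document}
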